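# A Short Proof of the Statistical Optimality of Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference (PPI) estimates a parameter from a labeled subsample together with predicted responses for all units. Lee and Kim (2026) identified the efficient influence function for this problem and showed that PPI attains it when the plug-in score approaches the conditional mean of the estimating function. We give a short, self-contained proof of their theorem from two elementary identities. The first makes the moment equation linear in the observed-data law, which yields the pathwise derivative. The second exhibits the influence function as a limit of explicit scores, and also yields the central limit theorem and the variance under sampling without replacement. No description of the tangent space and no projection is needed. The same scores give the variance lower bound for regular estimators by the Cauchy–Schwarz inequality.

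**MSC2020 subject classifications:** Primary 62G20; secondary 62E20, 62G05.

**Keywords and phrases:** Prediction-powered inference, efficient influence function, sampling without replacement.

## 1. Introduction

Prediction-powered inference (PPI) [1] is designed for studies in which every unit has covariates but only some have a response. A prediction replaces the response in the estimating equation, and the labeled units are used to remove the resulting bias.

Lee and Kim [12] asked whether this procedure can be improved upon. Their main result, Theorem 4.1, gives the efficient influence function for a general moment equation and shows that PPI with a suitable predictor is asymptotically linear with this influence function. The formula goes back to Robins, Rotnitzky and Zhao [14]. Versions of the efficiency result appear in [5, 10, 13, 17, 19].

The proof in [12, Appendix A.4] occupies more than a dozen pages. Like the other derivations known to us, it determines the geometry of the whole observed-data model, although the theorem concerns a single function. That geometry also refers to independent labeling, whereas the labeled sample has a fixed size. We show that the one function can be treated directly.

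This note has two contributions:

**I. A direct proof of the efficiency theorem.** We prove both parts of [12, Theorem 4.1] for vector parameters and for fixed, externally trained or cross-fitted predictors.

**II. An elementary lower bound.** We derive the variance bound for regular estimators under the fixed-size design itself.

For **I**, the only distributional limit theorem used is the i.i.d. central limit theorem (CLT), and two of the assumptions in [12] are relaxed. For **II**, we use neither local asymptotic normality nor the convolution theorem.

Section 2 fixes the setting. Section 3 states the results and compares the argument with earlier ones, and Section 4 concludes. The Appendix contains the assumptions and all proofs.

## 2. Background

### 2.1. Setup and notation

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be i.i.d. with law $P_0$. Independently, a set $S$ of $n$ indices is chosen by simple random sampling without replacement (SRSWOR), where $n/N\to f\in(0,1)$. With $\delta_i=\mathbf 1\{i\in S\}$, the data are $O_i=(X_i,\delta_i,\delta_iY_i)$.

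For a law $P$ of $Z=(X,Y)$, let $Q_P$ be the law of $O=(X,\delta,\delta Y)$ when $\delta\sim\mathrm{Bernoulli}(f)$ is independent of $Z$. As in [12], influence functions refer to the model $\{Q_P\}$ with $P$ unrestricted, while limit laws refer to SRSWOR. We write $Pg=\int g\,dP$ and $Q_0=Q_{P_0}$, and $\mathbb E$ denotes expectation under the true law.

Given an estimating function $U_\theta(z)=U(\theta;x,y)\in\mathbb R^p$, put
$$
M(\theta)=P_0U_\theta,\qquad I=-\partial_\theta M(\theta_0),\qquad \bar U(X)=\mathbb E[U_{\theta_0}(Z)\mid X],
$$
where the target $\theta_0\in\mathbb R^p$ is the zero of $M$. More generally, $\theta(P)$ solves $PU_\theta=0$.

### 2.2. Prediction-powered inference

The PPI estimator $\hat\theta$ is a zero of
$$
\widehat U(\theta)=\frac1N\sum_{i=1}^N\widetilde U_i(\theta)+\frac1n\sum_{i\in S}\{U_\theta(Z_i)-\widetilde U_i(\theta)\}.
$$
For a predictor $m$ that is fixed or trained on external data, $\widetilde U_i(\theta)=U(\theta;X_i,m(X_i))$.

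To include cross-fitting, we allow a fixed number $K$ of predictors and set
$$
\widetilde U_i(\theta)=\sum_{k=1}^K\omega_{ik}\,U(\theta;X_i,m_k(X_i)),\qquad \omega_{ik}\ge0,\quad \sum_k\omega_{ik}=1.
$$
The design $(S,\omega)$ is independent of the $Z_i$. Given the design, $m_k$ is independent of $\{Z_i:\omega_{ik}>0\}$, the units on which it is evaluated. The weights are balanced in the sense that
$$
\sum_{i=1}^Nc_{ik}=O_p(N^{-1/2}),\qquad c_{ik}:=\Big(\frac1N-\frac{\delta_i}{n}\Big)\omega_{ik}.\tag{1}
$$
The usual schemes have this form:

- For a single predictor, $K=1$ and the sum in (1) is zero.
- If $S$ is split into folds whose sizes differ by at most one, and each unlabeled unit receives the average of the $K$ scores (cf. [20]), the sum is $O(1/N)$.
- If all $N$ units are split into folds independently of $S$ [6], the sum is the error of an SRSWOR mean of indicators, hence $O_p(N^{-1/2})$.

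## 3. Semiparametric efficiency theory

Write $r(Z)=U_{\theta_0}(Z)-\bar U(X)$ and
$$
\varphi(O)=\bar U(X)+\frac{\delta}{f}\,r(Z),\qquad
\Sigma=\operatorname{Var}\{\bar U(X)\}+\frac1f\,\mathbb E\big[\operatorname{Var}\{U_{\theta_0}(Z)\mid X\}\big].
$$

**Theorem 3.1** (Lee and Kim [12, Theorem 4.1]). *Suppose that Assumptions 1–3 of Subsection A.1 hold.*

**(i) Efficient influence function.** *The parameter $\theta(P)$ is pathwise differentiable at $Q_0$, and its efficient influence function is $\phi^{\mathrm{eff}}=I^{-1}\varphi$.*

**(ii) Linear expansion and asymptotic normality.** *Under SRSWOR,*
$$
\hat\theta-\theta_0=\frac1N\sum_{i=1}^N\phi^{\mathrm{eff}}(O_i)+o_p(N^{-1/2}),
\qquad
\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}\phi^{\mathrm{eff}}\big),
$$
*and $\operatorname{Var}\phi^{\mathrm{eff}}=I^{-1}\Sigma I^{-\top}$.*

The transpose, omitted in [12], matters only when $I$ is not symmetric.

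**Two identities.** For a bounded measurable function $a(x)\in\mathbb R^p$, let
$$
\psi_{\theta,a}(O)=a(X)+\frac{\delta}{f}\{U_\theta(Z)-a(X)\}.
$$
Averaging over $\delta$ gives
$$
Q_P\,\psi_{\theta,a}=PU_\theta\qquad\text{for every }P\text{ that integrates }U_\theta.\tag{2}
$$
Next, let $h=\bar U+r/f$. Since $\mathbb E[h\mid X]=\bar U$,
$$
\varphi(O)=\delta\,h(Z)+(1-\delta)\,\mathbb E[h\mid X].\tag{3}
$$

The integrand in (2) does not depend on $P$, so differentiating along a submodel only inserts the score. Identity (3) says that tilting $P_0$ in the direction $h$ tilts $Q_0$ in the direction $\varphi$. It also splits $\sum_i\varphi(O_i)$ into two centered i.i.d. sums.

**Semiparametric efficiency lower bound.** Call an estimator $T_N$ *regular with limit $V$* if, along every regular submodel $\{P_t\}$ and for every $u\in\mathbb R$, the error $\sqrt N\{T_N-\theta(P_{u/\sqrt N})\}$ converges in law to $V$ under $P_{u/\sqrt N}$.

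**Corollary 3.2.** *Under Assumptions 1–2 and SRSWOR, every regular estimator whose limit $V$ is square integrable satisfies $\operatorname{Var}V\succeq I^{-1}\Sigma I^{-\top}$.*

**Efficiency under score calibration.** A fixed predictor is called score-calibrated in [12] if $U(\theta_0;X,m(X))=\bar U(X)$. Assumption 3(a) is then automatic, so under the remaining assumptions PPI attains the bound. In this case $r$ is the labeled residual, and its orthogonality to $\bar U$ gives the alternative formula of [12],
$$
\Sigma=\mathbb E[U_{\theta_0}U_{\theta_0}^\top]+(f^{-1}-1)\,\mathbb E[rr^\top].
$$

**Relation to previous work.** We know of three routes to such results.

1. *Factorization* [5, 8, 12]. One factors the likelihood, describes the tangent space by marginal and conditional scores, and differentiates the parameter through each factor. In [12] this involves a product rule, the derivative of a conditional expectation and the Riesz theorem.
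2. *Projection* [14, 16], [18, Section 25.5]. One relates observed-data scores to full-data scores, describes the class of all gradients, and projects the inverse-probability-weighted gradient.
3. *Two-sample theory* [19], and [17] for the mean. The fixed sample size is built into the efficiency theory. In [19] this rests on the framework of Bickel and Kwon [3], with the full-data efficient influence function as an input.

The closest antecedent of our argument is the score-operator method [2], [18, Section 25.5]. In its language, (2) and (3) say that $h$ solves the normal equation $A^*Ah=U_{\theta_0}$, where $Ab=\mathbb E[b\mid O]$. Neither identity is new; in particular, (2) is the unbiasedness of augmented inverse probability weighting [14].

The simplification is that, once $h$ is written down, the surrounding theory can be dropped. Identity (2) handles an arbitrary submodel without knowing the form of its score. The rule that scores transform by conditional expectation is needed only for linear tilts, where it is an exact formula for a marginal density. Identity (3) disposes of the dependence among the $\delta_i$, so no finite-population CLT is required. Finally, one deterministic inversion of $M$ serves both parts of the theorem, replacing the implicit function theorem and a separate consistency proof.

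The conditional second-moment bound in Step 4 below is standard in cross-fitting [6, 11]. Corollary 3.2 uses the argument of Hammersley [9] and Chapman and Robbins [4]. For other asymptotic bounds obtained from elementary information inequalities, see [7, 15].

## 4. Conclusion

The optimality of PPI follows from the fact that $\varphi$ is both an unbiased version of the estimating function and a limit of scores of linear tilts. Each property can be checked directly. Together they give the efficient influence function, the limit law and the lower bound. We have not revisited the results of [12] on misspecified predictors or on single-fit variance correction.

## Appendix A: Proofs of the theoretical results

### A.1. Preliminaries: assumptions, definitions, and roadmap

Fix a closed ball $B$ of positive radius centered at $\theta_0$. We take $\hat\theta$ to be any estimator that, with probability tending to one, is a zero of $\widehat U$ in $B$.

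**Assumption 1 (Identification and smoothness).** For each $z$, the map $\theta\mapsto U_\theta(z)$ is continuous on $B$. The function $M$ is differentiable on $B$ and vanishes there only at $\theta_0$, and $I$ is nonsingular.

**Assumption 2 (Moments).** $\mathbb E\|U_{\theta_0}(Z)\|^2<\infty$.

**Assumption 3 (Plug-in score).**

**(a)** For each $k$, the error $e_k(x)=U(\theta_0;x,m_k(x))-\bar U(x)$ satisfies $P_0\|e_k\|^2=o_p(1)$.

**(b)** $\widehat U$ is differentiable on $B$, and $\sup_{\theta\in B}\|\partial_\theta\widehat U(\theta)-\partial_\theta M(\theta)\|_{\mathrm{op}}=o_p(1)$.

These are conditions A1–A3 of [12, Appendix A.4] with two relaxations. Condition 3(a) is imposed only at $\theta_0$ rather than uniformly on $B$, and the linear expansion of $\widehat U$ assumed in their A3(ii) is dropped. Lee and Kim take $U_\theta$ differentiable and interchange derivative and expectation, so their matrix $-\mathbb E[\partial_\theta U_{\theta_0}]$ is our $I$. Their observed-data moment map equals $PU_\theta$, again by averaging over $\delta$.

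**Regular submodels.** Put $F(z)=\max_{\theta\in B}\|U_\theta(z)\|$ and $w(O)=1+\delta F(Z)$. The function $F$ is finite by continuity, and no moment of it is assumed. Let $Q_t=Q_{P_t}$ be a path through $Q_0$ with densities $q_t$ relative to a $\sigma$-finite measure $\mu$. It is *regular with score* $s\in L_2(Q_0)$ if
$$
\frac{q_t-q_0}{t}\longrightarrow s\,q_0\quad\text{in }L_1(w\,d\mu)\qquad(t\to0).\tag{4}
$$
Lee and Kim require $L_1$-differentiable densities and an unspecified domination condition that permits differentiation under the integral. Condition (4) makes this precise: it holds whenever the quotients converge almost everywhere to $sq_0$ and $w|q_t-q_0|/|t|$ has an integrable bound.

Along a regular path, $\theta_t=\theta(P_t)$ denotes any zero of $P_tU_\theta$ in $B$. A centered, square-integrable function $\phi(O)$ is a *gradient* if $\theta_t=\theta_0+t\,\mathbb E[\phi s]+o(t)$ along every regular path. Pathwise differentiability means that a gradient exists. A gradient is the *efficient influence function* if its components lie in the closed linear span of the scores.

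**Inverting the moment function.** We have $M(\theta)=-I(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ with $I$ nonsingular. Also, $\|M\|$ is bounded away from zero on $B$ outside any neighborhood of $\theta_0$, by compactness. Hence, for $\theta\in B$ and some constant $C$,
$$
\|\theta-\theta_0\|\le C\|M(\theta)\|,\qquad
\theta-\theta_0=-I^{-1}M(\theta)+o(\|M(\theta)\|)\quad\text{as }M(\theta)\to0.\tag{5}
$$

Subsection A.2 proves the theorem and Subsection A.3 the corollary. Subsection A.4 discusses the conventions in the statement.

### A.2. Proof of Theorem 3.1

**Step 1 – $\phi^{\mathrm{eff}}$ is a gradient.** By Assumption 2 and $M(\theta_0)=0$, the functions $\bar U$, $r$, $h$ and $\varphi$ are centered and square integrable.

Fix a regular path and a bounded $a$. Uniformly in $\theta\in B$, the norm $\|\psi_{\theta,a}\|$ is at most a constant times $w$. Thus (2) and (4) give
$$
P_tU_\theta=M(\theta)+t\,\mathbb E[\psi_{\theta,a}\,s]+o(t)\qquad\text{uniformly on }B.\tag{6}
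$$
The coefficient of $t$ is bounded and continuous in $\theta$, by dominated convergence. At $\theta=\theta_t$ the left side vanishes. So $M(\theta_t)=O(t)$, and (5) gives first $\theta_t\to\theta_0$ and then
$$
\lim_{t\to0}\frac{\theta_t-\theta_0}{t}=I^{-1}\,\mathbb E[\psi_{\theta_0,a}\,s].
$$
The left side does not involve $a$. Letting $a\to\bar U$ in $L_2$ shows that it equals $\mathbb E[\phi^{\mathrm{eff}}s]$.

**Step 2 – $\phi^{\mathrm{eff}}$ is a limit of scores.** For $b\in L_2(P_0)$ put
$$
s_b=\delta\,b+(1-\delta)\,\mathbb E[b\mid X].
$$
The map $b\mapsto s_b$ is a linear contraction in $L_2$. Suppose that $b$ is bounded, centered, and zero outside some set $\{F\le c\}$. For small $t$, the law $dP_t=(1+tb)\,dP_0$ has $X$-marginal with density $1+t\,\mathbb E[b\mid X]$ relative to that of $P_0$. Therefore
$$
dQ_t=(1+ts_b)\,dQ_0.\tag{7}
$$
Since $ws_b$ is bounded, this path is regular with score $s_b$.

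Every centered $g\in L_2(P_0)$ is an $L_2$-limit of such functions: take $b=(g-\mathbb E[g\mid G_c])\mathbf 1_{G_c}$ with $G_c=\{|g|\le c,\ F\le c\}$, and let $c\to\infty$. For $g=v^\top I^{-1}h$ with $v\in\mathbb R^p$, identity (3) gives $s_b\to s_g=v^\top\phi^{\mathrm{eff}}$. This proves (i).

**Step 3 – Limit law and variance.** By (3),
$$
\sum_{i=1}^N\varphi(O_i)=\sum_{i\in S}h(Z_i)+\sum_{i\notin S}\bar U(X_i).
$$
Given $S$, these are independent sums of $n$ and $N-n$ centered i.i.d. vectors, and their joint law does not depend on $S$. By the CLT, $N^{-1/2}\sum_i\varphi(O_i)$ converges to a centered normal law with covariance
$$
f\,\mathbb E[hh^\top]+(1-f)\,\mathbb E[\bar U\bar U^\top]
=\mathbb E[\bar U\bar U^\top]+f^{-1}\mathbb E[rr^\top]=\Sigma,
$$
where we used $\mathbb E[r\mid X]=0$. By (3), the first expression is also $\operatorname{Var}\varphi$.

**Step 4 – The predictor is negligible.** The definitions give
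$$
\widehat U(\theta_0)-\frac1N\sum_{i=1}^N\varphi(O_i)
=\Big(\frac1n-\frac1{fN}\Big)\sum_{i\in S}r(Z_i)+\sum_{k=1}^KR_k,
\qquad R_k=\sum_{i=1}^Nc_{ik}\,e_k(X_i).
$$
The first term on the right is $o(N^{-1})\,O_p(N^{1/2})$. Given the design and $m_k$, the $X_i$ with $c_{ik}\neq0$ are i.i.d. with their original law. Moreover, $\sum_ic_{ik}^2\le\sum_i(1/N-\delta_i/n)^2\le1/n$. So (1) and Assumption 3(a) yield
$$
\mathbb E\big[\|R_k\|^2\mid S,\omega,m_k\big]\le\Big\{\sum_ic_{ik}^2+\Big(\sum_ic_{ik}\Big)^2\Big\}P_0\|e_k\|^2=o_p(N^{-1}).
$$
The conditional Markov inequality and bounded convergence give $R_k=o_p(N^{-1/2})$. Hence
$$
\widehat U(\theta_0)=\frac1N\sum_{i=1}^N\varphi(O_i)+o_p(N^{-1/2})=O_p(N^{-1/2}).\tag{8}
$$

**Step 5 – Solving the equation.** On the event that $\hat\theta$ is a zero of $\widehat U$ in $B$, apply the mean value inequality to $\widehat U-M$ between $\theta_0$ and $\hat\theta$. By Assumption 3(b) and (5),
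$$
\|M(\hat\theta)+\widehat U(\theta_0)\|\le o_p(1)\,\|\hat\theta-\theta_0\|\le o_p(1)\,\|M(\hat\theta)\|.
$$
With (8), this gives $M(\hat\theta)=O_p(N^{-1/2})$ and then $M(\hat\theta)=-\widehat U(\theta_0)+o_p(N^{-1/2})$. By (5),
$$
\hat\theta-\theta_0=I^{-1}\widehat U(\theta_0)+o_p(N^{-1/2}).
$$
Part (ii) now follows from (8) and Step 3. ∎

### A.3. Proof of Corollary 3.2

Fix $v\in\mathbb R^p$ and a path (7) with score $s=s_b$. Put $t=u/\sqrt N$. The law of $S$ does not depend on $t$, so the likelihood ratio of the data is $L=\prod_i\{1+ts(O_i)\}$. Conditioning on $S$ gives $\mathbb EL=1$ and
$$
\mathbb EL^2=\big(1+t^2\,\mathbb Eb^2\big)^n\big(1+t^2\,\mathbb E\{\mathbb E[b\mid X]^2\}\big)^{N-n}\longrightarrow\exp(u^2\,\mathbb Es^2).
$$

Let $W_N=\sqrt N\,v^\top(T_N-\theta_0)$, $W=v^\top V$ and $\gamma=\mathbb E[v^\top\phi^{\mathrm{eff}}s]$. By regularity and Step 1, $W_N$ converges in law to $W$ under $P_0$ and to $W+u\gamma$ under $P_t$.

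The function $\ell(x)=\lambda\sin(x/\lambda)$, $\lambda>0$, is bounded and 1-Lipschitz, so $\operatorname{Var}\ell(W)\le\operatorname{Var}W$. Apply the Cauchy–Schwarz inequality to $\operatorname{Cov}\{\ell(W_N),L\}$ and let $N\to\infty$:
$$
\{\mathbb E\ell(W+u\gamma)-\mathbb E\ell(W)\}^2\le\operatorname{Var}(W)\,\{\exp(u^2\,\mathbb Es^2)-1\}.
$$
Dividing by $u^2$ and letting $u\to0$ gives $\gamma^2\{\mathbb E\cos(W/\lambda)\}^2\le\operatorname{Var}(W)\,\mathbb Es^2$. Letting $\lambda\to\infty$ gives $\gamma^2\le\operatorname{Var}(W)\,\mathbb Es^2$.

Finally, let $s\to v^\top\phi^{\mathrm{eff}}$ as in Step 2. Both $\gamma$ and $\mathbb Es^2$ tend to $\sigma^2=v^\top I^{-1}\Sigma I^{-\top}v$. Thus $\operatorname{Var}W\ge\sigma^2$ for every $v$. ∎

### A.4. Remarks on the statement

**Remark – existence of $\theta(P_t)$.** The theorem in [12] presupposes that the parameter is defined along each submodel. This can also be deduced. By (6), for a sufficiently small closed ball about $\theta_0$ and all small $t$, the map $\theta\mapsto\theta+I^{-1}P_tU_\theta$ sends the ball into itself. It is continuous, by dominated convergence in $P_tU_\theta-M(\theta)=\int\psi_{\theta,0}(q_t-q_0)\,d\mu$. Brouwer's theorem gives a fixed point, which is a zero of $P_tU_\theta$. Step 1 applies to every choice of zeros, so uniqueness is not needed.

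**Remark – data-dependent predictors.** In [12] the predictor may depend on the data, with cross-fitting given as the example. Subsection 2.2 spells this out because arbitrary dependence cannot be allowed. Take $U=y-\theta$, with $X$ uniform on $[0,1]$ and $Y\sim\mathcal N(0,1)$ independent of $X$, and let
$$
m(x)=N^{-1/4}\,\mathbf 1\{x\ne X_j\text{ for all }j\in S\}.
$$
Conditions A1–A3 of [12] hold. Yet $\hat\theta=n^{-1}\sum_{j\in S}Y_j+(1-n/N)N^{-1/4}$ almost surely, so (ii) fails.

**Remark – choice of the root.** The proof in [12] applies A3(ii) to $\hat\theta$, and so uses $\mathbb P(\hat\theta\in B)\to1$, as we do. This cannot be omitted. Take $X\sim\mathcal N(0,1)$ and $U=x-\rho(\theta)$, where $\rho$ is smooth and odd, equals $\theta$ on $B=[-1,1]$, is positive on $(0,\infty)$, and vanishes at infinity. Conditions A1–A3 hold. With probability tending to one, however, $\widehat U(\theta)=N^{-1}\sum_iX_i-\rho(\theta)$ also has a zero outside $B$.
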